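\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Zstar}{\mathcal Z^\star}

\begin{document}
\begin{frontmatter}
\title{A strict energy and a short convergence proof for augmented primal--dual iterations with sampled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Liu, Chen, Xiong, Xia, and Sun proved that an augmented primal--dual iteration with recursively estimated constraint values converges almost surely to a single Karush--Kuhn--Tucker (KKT) point of a smooth convex conic problem. Their proof uses a joint energy with time varying weights, a comparison with a differential equation, and LaSalle's invariance principle. This work derives the whole theorem from one supermartingale inequality. The energy contains the augmented Lagrangian, so its decrease controls the full KKT residual. The Lagrangian enters under a square root, so second moments of the observations suffice. The proof stays in discrete time, and its only probabilistic limit theorem is the convergence of nonnegative supermartingales. It also covers general step sequences and gives a finite horizon bound for the residual.
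\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Augmented primal--dual methods descend in the decision variable and ascend in the multiplier of an augmented Lagrangian \citep{rockafellar1976}. Both directions depend nonlinearly on the constraint value, so replacing that value by an unbiased sample can move the equilibria. Liu et al.\ \citep{liu2026} analyzed this effect and removed it by using a running estimate of the constraint. Their main result \citep[Theorem~5.3]{liu2026} is that the iterates then converge almost surely to one KKT point. It requires neither strong convexity, nor uniqueness, nor a bounded domain, nor growing batches.

The main obstacle is that the squared distance to a KKT point is not a strict Lyapunov function: its dissipation can vanish at states that are not stationary. The proof in \citep{liu2026} therefore passes through continuous time. It determines the invariant part of the zero dissipation set, shows that the accumulated noise and bias converge, interpolates the iterates, and compares them with the flow by Gronwall's inequality. Boundedness is obtained beforehand from a weighted energy, and the Robbins--Siegmund theorem is applied twice.

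This work makes two contributions:
\begin{enumerate}
\item We construct a strict energy with a global quadratic upper bound and use it to prove every assertion of the theorem. The flow, the invariant set, the interpolation, the noise series, and the weights are not needed.
\item From the same inequality, we extend the theorem to general step sequences and bound the full KKT residual over finite horizons, a question raised in the conclusion of \citep{liu2026}.
\end{enumerate}

The idea is a cancellation. After scaling, the exact update direction is $(-G,d)$, where $(G,d)$ is the gradient of the augmented Lagrangian. In this direction, the augmented Lagrangian has derivative $\|d\|^2-\|G\|^2$, and the squared distance to a KKT point has derivative at most $-2\|d\|^2$. Their sum thus dissipates the whole residual $\|G\|^2+\|d\|^2$. The curvature of the sum grows with the multiplier, but no faster than the square root of the sum itself. Taking a square root removes this growth, and a standard stochastic gradient estimate then applies.

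\section{Related work}
\label{sec:related}

Gradient methods for saddle points of augmented Lagrangians are classical; see Maistrovskii \citep{maistrovskii1979} for a deterministic convergence theorem. Qu and Li \citep{qu2019} and Tang et al.\ \citep{tang2020} proved exponential stability results for the continuous dynamics under strong convexity. For affine constraints, the multiplier update considered here was analyzed in \citep{rcml2026}, which includes a stopped stochastic residual bound. The setting, iteration, and theorem below are those of Liu et al.\ \citep{liu2026}, whose proof is the only earlier one known to us. We keep their notation. Our distance inequality and moment estimates are reduced forms of estimates in their Lemmas~3.3, 6.1, and~6.2, and are proved here in full.

Supplementing a nonstrict Lyapunov function by an auxiliary function goes back to Matrosov \citep{matrosov1962}, and Malisoff and Mazenc \citep{malisoff2009} use this idea to build strict Lyapunov functions. The cancellation described above follows the pattern of Saoud's composite criterion \citep[Theorem~2.1]{saoud2025}, which is applied there to a primal--dual flow with equality constraints. Other Lyapunov functions for such flows are given by Cherukuri et al.\ \citep{cherukuri2018} and Ozaslan et al.\ \citep{ozaslan2024}, and augmented Lagrangian gaps serve as a potential in Hong and Luo \citep{hong2017}. Our auxiliary function was suggested by the proof of \citep[Theorem~3.4]{liu2026}, which differentiates the ordinary Lagrangian along trajectories of zero dissipation.

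The treatment of the estimation error follows Wang et al.\ \citep{wang2017}. The tracking inequality, the use of Young's inequality with the estimation gain as weight, and the step conditions all come from their analysis of compositional minimization. The supermartingale normalization is that of Robbins and Siegmund \citep{robbins1971}. The use of a countable dense set of reference points is standard for stochastic quasi-Fej\'er sequences \citep{combettes2015} and also occurs in \citep{liu2026}.

What this work adds is the energy \eqref{eq:energy}, which lets these tools apply directly. Concave rescaling of a Lyapunov function is a familiar device. Here it takes the place of the stopping times often used when curvature is unbounded, as in \citep{li2023}.

\section{The augmented primal--dual field}
\label{sec:setup}

\subsection{Conic constraints and the multiplier signal}

Let $f:\R^n\to\R$ and $c:\R^n\to\R^m$ be continuously differentiable, and let $J_c$ be the Jacobian of $c$. Given a nonempty closed convex cone $\K\subseteq\R^m$, the problem is to minimize $f(x)$ subject to $c(x)\in-\K$. Write
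\[
\Ccal\coloneqq\{u:\langle u,v\rangle\ge0\text{ for all }v\in\K\},
\qquad
L(x,u)\coloneqq f(x)+\langle u,c(x)\rangle
\]
for the dual cone and the Lagrangian. The KKT set $\Zstar$ consists of the pairs $(x,u)$ with
\[
\nabla f(x)+J_c(x)^\top u=0,\quad
u\in\Ccal,\quad c(x)\in-\K,\quad\langle u,c(x)\rangle=0.
\]
We use Euclidean norms for vectors and operator norms for matrices.

\begin{assumption}[Convexity]
\label{ass:convex}
The function $f$ and the functions $\langle u,c(\cdot)\rangle$, $u\in\Ccal$, are convex, and $\Zstar\ne\varnothing$.
\end{assumption}

The method has two parameters, a scalar $\kappa>0$ and a symmetric positive definite $m\times m$ matrix $D$. Let $P_D$ be the projection onto $\Ccal$ in the norm $\|D^{-1/2}\cdot\|$. For $z=(x,u)\in\R^{n+m}$, set
\begin{equation}
\begin{aligned}
\lambda(z)&\coloneqq P_D(u+Dc(x)),&
d(z)&\coloneqq\lambda(z)-u,\\
G(z)&\coloneqq\nabla f(x)+J_c(x)^\top\lambda(z),&
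F(z)&\coloneqq(-G(z),\kappa d(z)).
\end{aligned}
\label{eq:signals}
\end{equation}
The residual is $\Rcal(z)\coloneqq\|G(z)\|^2+\|d(z)\|^2$.

\subsection{Two consequences of convexity}
\label{sec:convexity}

In this subsection $D=I$ and $\kappa=1$; Section~\ref{sec:scaling} reduces the general case to this one. We use three standard properties of the Euclidean projection $P\coloneqq P_I$, which are verified in the appendix. It is nonexpansive, it is the gradient of $w\mapsto\frac12\|P(w)\|^2$, and
\begin{equation}
v=P(w)
\iff
v\in\Ccal,\quad w-v\in-\K,\quad\langle v,w-v\rangle=0.
\label{eq:moreau}
\end{equation}
Taking $v=u$ and $w=u+c(x)$ shows that $d(z)=0$ is equivalent to the last three KKT conditions. When these hold, $G(z)=0$ is the first condition. Hence $\Zstar$ is exactly the zero set of $\Rcal$. By the chain rule, the augmented Lagrangian
\[
\Lcal(z)\coloneqq f(x)+\tfrac12\|\lambda(z)\|^2-\tfrac12\|u\|^2
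\]
has gradient $\nabla\Lcal=(G,d)$.

\begin{lemma}[Distance and value inequalities]
\label{lem:convex}
Let Assumption~\ref{ass:convex} hold, with $D=I$ and $\kappa=1$. For all $q\in\Zstar$ and $z\in\R^{n+m}$,
\begin{align}
\langle z-q,F(z)\rangle&\le-\|d(z)\|^2,
\label{eq:distance}\\
\Lcal(z)-\Lcal(q)&\ge-\tfrac12\|z-q\|^2.
\label{eq:value}
\end{align}
\end{lemma}

\begin{proof}
Write $q=(x_*,u_*)$ and omit the argument $z$. The point $x_*$ is feasible and minimizes the convex function $L(\cdot,u_*)$, so
\[
L(x_*,\lambda)\le f(x_*)=L(x_*,u_*)\le L(x,u_*).
\]
By \eqref{eq:moreau}, the vector $c(x)-d=u+c(x)-\lambda$ is orthogonal to $\lambda$ and has nonpositive inner product with $u_*$. Since $G$ is the gradient at $x$ of the convex function $L(\cdot,\lambda)$,
\[
\begin{aligned}
\langle x-x_*,G\rangle
&\ge L(x,\lambda)-L(x_*,\lambda)
\ge L(x,\lambda)-L(x,u_*)\\
&=\langle\lambda-u_*,c(x)\rangle
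\ge\langle\lambda-u_*,d\rangle
=\langle u-u_*,d\rangle+\|d\|^2.
\end{aligned}
\]
This is \eqref{eq:distance}. Next,
$\frac12\|\lambda\|^2+\frac12\|u_*\|^2\ge\langle u_*,\lambda\rangle\ge\langle u_*,u+c(x)\rangle$,
and therefore
\[
\Lcal(z)\ge L(x,u_*)-\tfrac12\|u-u_*\|^2.
\]
As $L(x,u_*)\ge f(x_*)=\Lcal(q)$, we obtain \eqref{eq:value}.
\end{proof}

\section{The iteration with estimated constraints}
\label{sec:method}

\subsection{Smoothness and sampling}

The parameters $D$ and $\kappa$ are again arbitrary.

\begin{assumption}[Global smoothness]
\label{ass:smooth}
The maps $\nabla f$ and $J_c$ are globally Lipschitz, and $J_c$ is bounded.
\end{assumption}

The state at step $k$ consists of $z_k=(x_k,u_k)$ and an estimate $y_k$ of $c(x_k)$. The method observes a gradient $\hat g_k$ and a Jacobian $\hat J_k$, moves to $z_{k+1}$, and then observes a constraint value $\hat c_{k+1}=c(x_{k+1})+\varepsilon_{k+1}$. Accordingly, let $\Fcal_k\subseteq\Fcal_k^+\subseteq\Fcal_{k+1}$ be $\sigma$-fields such that the initial state is $\Fcal_0$-measurable, $(\hat g_k,\hat J_k)$ is $\Fcal_k^+$-measurable, and $\hat c_{k+1}$ is $\Fcal_{k+1}$-measurable. Put $\E_k\coloneqq\E[\,\cdot\mid\Fcal_k]$.

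\begin{assumption}[Sampling]
\label{ass:oracle}
The initial state $(x_0,u_0,y_0)$ is square integrable. For some constant $\sigma$ and all $k$,
\[
\begin{aligned}
\E_k\hat g_k&=\nabla f(x_k),&
\E_k\|\hat g_k-\nabla f(x_k)\|^2&\le\sigma^2,\\
\E_k\hat J_k&=J_c(x_k),&
\E_k\|\hat J_k-J_c(x_k)\|^2&\le\sigma^2,\\
\E[\varepsilon_{k+1}\mid\Fcal_k^+]&=0,&
\E[\|\varepsilon_{k+1}\|^2\mid\Fcal_k^+]&\le\sigma^2.
\end{aligned}
\]
\end{assumption}

No independence is assumed. The fixed sample counts of \citep{liu2026} are absorbed by taking $\sigma^2$ to be the largest of the three variance bounds used there.

\subsection{Update rule and convergence theorem}

Given deterministic steps $\alpha_k>0$ and gains $\gamma_k\in(0,1]$, the iteration is
\begin{equation}
\begin{aligned}
\lambda_k&\coloneqq P_D(u_k+Dy_k),\\
x_{k+1}&\coloneqq x_k-\alpha_k(\hat g_k+\hat J_k^\top\lambda_k),\\
u_{k+1}&\coloneqq u_k+\kappa\alpha_k(\lambda_k-u_k),\\
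y_{k+1}&\coloneqq(1-\gamma_k)y_k+\gamma_k\hat c_{k+1}.
\end{aligned}
\label{eq:algorithm}
\end{equation}
Its tracking error is $e_k\coloneqq y_k-c(x_k)$.

\begin{theorem}[Convergence to one KKT point]
\label{thm:main}
Let Assumptions~\ref{ass:convex}, \ref{ass:smooth}, and~\ref{ass:oracle} hold, and suppose that
\begin{equation}
\sum_k\alpha_k=\infty,
\qquad
\sum_k\eta_k<\infty,
\quad\text{where }
\eta_k\coloneqq\frac{\alpha_k^2}{\gamma_k}+\gamma_k^2.
\label{eq:steps}
\end{equation}
Then
\begin{equation}
\sup_k\E\bigl[\|x_k\|^2+\|u_k\|^2+\|e_k\|^2\bigr]<\infty,
\qquad
\E\|e_k\|^2\to0.
\label{eq:moments}
\end{equation}
Moreover, there is a random point $z^\infty=(x^\infty,u^\infty)\in\Zstar$ such that, almost surely, $(x_k,u_k,y_k)$ is bounded and
\[
z_k\to z^\infty,\qquad e_k\to0,\qquad
\lambda_k\to u^\infty,\qquad\Rcal(z_k)\to0.
\]
\end{theorem}

Theorem~5.3 of \citep{liu2026} asserts these conclusions for
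\begin{equation}
\alpha_k=\alpha_0(1+k/\tau_0)^{-3/4-\vartheta},
\qquad
\gamma_k=\gamma_0(1+k/\tau_0)^{-1/2-\vartheta},
\label{eq:power}
\end{equation}
with $0<\vartheta<1/4$, $\tau_0\ge1$, $0<\gamma_0\le1$, $0<\alpha_0\le1/\kappa$, and $u_0\in\Ccal$. For these steps $\sum_k\alpha_k=\infty$ and $\eta_k=O(k^{-1-\vartheta})$, so that theorem is a special case of Theorem~\ref{thm:main}.

\section{Convergence analysis}
\label{sec:proof}

We normalize the parameters, construct the energy, and estimate its change over one step. The theorem then follows from that estimate. The hypotheses of Theorem~\ref{thm:main} are in force throughout.

\subsection{Reduction to unit parameters}
\label{sec:scaling}

Make the linear change of variables
\[
x'=\sqrt\kappa\,x,\qquad u'=D^{-1/2}u,\qquad y'=D^{1/2}y,
\]
and put $f'(x')=f(x)$, $c'(x')=D^{1/2}c(x)$, and $\K'=D^{1/2}\K$. The new dual cone is $D^{-1/2}\Ccal$, and the Euclidean projection of $u'+y'$ onto it is $D^{-1/2}P_D(u+Dy)$. Thus the primed states follow \eqref{eq:algorithm} with parameters $I$ and $1$, steps $\kappa\alpha_k$, gains $\gamma_k$, and observations
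\[
\kappa^{-1/2}\hat g_k,\qquad
\kappa^{-1/2}D^{1/2}\hat J_k,\qquad
D^{1/2}\hat c_{k+1}.
\]
The KKT sets correspond, and $G'=\kappa^{-1/2}G$, $d'=D^{-1/2}d$, $e_k'=D^{1/2}e_k$. All hypotheses and conclusions are preserved, so from now on $D=I$ and $\kappa=1$.

\subsection{A strict energy}

For $q=(x_*,u_*)\in\Zstar$, define
\begin{equation}
\begin{aligned}
H_q(z)&\coloneqq1+\Lcal(z)-\Lcal(q)+\|z-q\|^2,\\
\Phi_q(z)&\coloneqq\|z-q\|^2+2\sqrt{H_q(z)}.
\end{aligned}
\label{eq:energy}
\end{equation}
By \eqref{eq:value}, $H_q(z)\ge1+\frac12\|z-q\|^2$. Hence $\Phi_q(z)$ is continuously differentiable in $z$, continuous in $q\in\Zstar$, and satisfies
\begin{equation}
\Phi_q(z)\ge2+\|z-q\|^2,\qquad\Phi_q(q)=2.
\label{eq:coercive}
\end{equation}
While $q$ is fixed we drop the subscript. The letter $C$ stands for deterministic constants that depend only on $q$, $\sigma$, and the problem data.

\begin{lemma}[Growth, descent, and curvature]
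\label{lem:energy}
For all $z,z'\in\R^{n+m}$,
\begin{gather}
\|F(z)\|+\|\nabla\Phi(z)\|\le C\|z-q\|,
\label{eq:growth}\\
\langle\nabla\Phi(z),F(z)\rangle\le-\Rcal(z)/\Phi(z),
\label{eq:descent}\\
\Phi(z')\le\Phi(z)+\langle\nabla\Phi(z),z'-z\rangle+C\|z'-z\|^2.
\label{eq:upper}
\end{gather}
\end{lemma}

\begin{proof}
The gradients are
\[
\nabla H=(G,d)+2(z-q),\qquad
\nabla\Phi=2(z-q)+\nabla H/\sqrt H.
\]
By \eqref{eq:distance},
\[
\langle\nabla H,F\rangle\le-\|G\|^2+\|d\|^2-2\|d\|^2=-\Rcal.
\]
Since also $\langle z-q,F\rangle\le0$ and $\sqrt H\le\Phi$, this gives \eqref{eq:descent}.

The maps $c$ and $P$ are globally Lipschitz, and hence so are $\lambda$ and $d$. In particular, $\|\lambda(z)\|\le C(1+\|z-q\|)\le C\sqrt{H(z)}$. For $z'=(x',u')$, the identity
\[
\begin{aligned}
G(z')-G(z)={}&\nabla f(x')-\nabla f(x)
+J_c(x')^\top\bigl(\lambda(z')-\lambda(z)\bigr)\\
&+\bigl(J_c(x')-J_c(x)\bigr)^\top\lambda(z),
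\end{aligned}
\]
together with Assumption~\ref{ass:smooth} and $H\ge1$, now yields
\begin{equation}
\|F(z')-F(z)\|+\|\nabla H(z')-\nabla H(z)\|
\le C\sqrt{H(z)}\,\|z'-z\|.
\label{eq:lipschitz}
\end{equation}
At $z=q$ we have $H=1$ and $F=\nabla H=0$, so \eqref{eq:lipschitz} implies \eqref{eq:growth}.

Finally, use concavity of the square root, and then integrate \eqref{eq:lipschitz} along the segment from $z$ to $z'$:
\[
\begin{aligned}
2\sqrt{H(z')}-2\sqrt{H(z)}
&\le\frac{H(z')-H(z)}{\sqrt{H(z)}}\\
&\le\frac{\langle\nabla H(z),z'-z\rangle}{\sqrt{H(z)}}+C\|z'-z\|^2.
\end{aligned}
\]
Adding the expansion of $\|z'-q\|^2$ about $z$ proves \eqref{eq:upper}.
\end{proof}

The function $H$ itself need not satisfy \eqref{eq:upper}. For $\K=\R_+$, $f=0$, and $c(x)=\log(1+e^x)-\log2$, one has $\partial_x^2\Lcal(0,u)=(1+u)/4$ for all $u>0$. This is the reason for the square root in \eqref{eq:energy}.

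\subsection{One drift inequality}

Define the joint energy and its dissipation by
\[
W_k\coloneqq\Phi(z_k)+\|e_k\|^2,
\qquad
S_k\coloneqq\alpha_k\frac{\Rcal(z_k)}{W_k}+\frac{\gamma_k}{2}\|e_k\|^2.
\]
By \eqref{eq:coercive}, $W_k\ge2+\|z_k-q\|^2+\|e_k\|^2$.

\begin{lemma}[Drift]
\label{lem:drift}
For every $k\ge0$, the variable $W_k$ is integrable and
\begin{align}
\E_k\|e_{k+1}\|^2&\le(1-\gamma_k)\|e_k\|^2+C\eta_kW_k,
\label{eq:tracking}\\
\E_kW_{k+1}&\le(1+C\eta_k)W_k-S_k.
\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:upper} at the base point $q$ gives $\Phi(z)\le2+C\|z-q\|^2$. As $c$ is Lipschitz, $W_0$ is integrable. Suppose that $W_k$ is integrable; once \eqref{eq:drift} is proved, the same holds for $W_{k+1}$.

Let $\Delta_k\coloneqq z_{k+1}-z_k$ and $p_k\coloneqq\lambda_k-\lambda(z_k)$. Nonexpansiveness gives $\|p_k\|\le\|e_k\|$, and so $\|\lambda_k\|^2\le CW_k$. By \eqref{eq:algorithm},
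\[
\frac{\Delta_k}{\alpha_k}
=F(z_k)
+\begin{pmatrix}-J_c(x_k)^\top p_k\\p_k\end{pmatrix}
-\begin{pmatrix}\hat g_k-\nabla f(x_k)+(\hat J_k-J_c(x_k))^\top\lambda_k\\0\end{pmatrix}.
\]
Because $\lambda_k$ is $\Fcal_k$-measurable, the last vector has conditional mean zero and conditional second moment at most $2\sigma^2(1+\|\lambda_k\|^2)$. With \eqref{eq:growth}, it follows that
\begin{equation}
\|\E_k\Delta_k-\alpha_kF(z_k)\|\le C\alpha_k\|e_k\|,
\qquad
\E_k\|\Delta_k\|^2\le C\alpha_k^2W_k.
\label{eq:increment}
\end{equation}

The tracking error obeys
\[
e_{k+1}=(1-\gamma_k)e_k+h_k+\gamma_k\varepsilon_{k+1},
\qquad
h_k\coloneqq(1-\gamma_k)\bigl(c(x_k)-c(x_{k+1})\bigr).
\]
Here $e_k$ and $h_k$ are $\Fcal_k^+$-measurable, and $\|h_k\|\le C\|\Delta_k\|$. Since $\varepsilon_{k+1}$ is centered given $\Fcal_k^+$ and the squared norm is convex,
\[
\begin{aligned}
\E_k\|e_{k+1}\|^2
&\le\E_k\|(1-\gamma_k)e_k+\gamma_k(h_k/\gamma_k)\|^2+\sigma^2\gamma_k^2\\
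&\le(1-\gamma_k)\|e_k\|^2+\gamma_k^{-1}\E_k\|h_k\|^2+\sigma^2\gamma_k^2.
\end{aligned}
\]
By \eqref{eq:increment} and $W_k\ge1$, this proves \eqref{eq:tracking}.

For the energy, Lemma~\ref{lem:energy} and \eqref{eq:increment} give
\[
\begin{aligned}
\E_k\Phi(z_{k+1})
&\le\Phi(z_k)+\langle\nabla\Phi(z_k),\E_k\Delta_k\rangle+C\,\E_k\|\Delta_k\|^2\\
&\le\Phi(z_k)-\alpha_k\frac{\Rcal(z_k)}{W_k}
+C\alpha_k\sqrt{W_k}\,\|e_k\|+C\alpha_k^2W_k\\
&\le\Phi(z_k)-\alpha_k\frac{\Rcal(z_k)}{W_k}
+\frac{\gamma_k}{2}\|e_k\|^2+C\frac{\alpha_k^2}{\gamma_k}W_k.
\end{aligned}
\]
The last line uses Young's inequality and $\gamma_k\le1$. Adding \eqref{eq:tracking} gives \eqref{eq:drift}.
\end{proof}

\subsection{From the drift inequality to point convergence}

We use Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit \citep[Chapter~11]{williams1991}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
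The products $\Pi_k\coloneqq\prod_{j<k}(1+C\eta_j)$, with $C$ as in \eqref{eq:drift}, increase to a finite limit, and $W_k/\Pi_k$ is a nonnegative supermartingale. Hence $W_k$ converges almost surely, and
\begin{equation}
\sup_k\E W_k<\infty,
\qquad
\sum_k\E S_k\le\E W_0+C\sum_k\eta_k\E W_k<\infty,
\label{eq:sums}
\end{equation}
where the second bound comes from summing the expectations of \eqref{eq:drift}. Also, $\alpha_k\le\min\{\alpha_k,\gamma_k\}+\alpha_k^2/\gamma_k$, so \eqref{eq:steps} implies
\begin{equation}
\sum_k\min\{\alpha_k,\gamma_k\}=\infty.
\label{eq:diverge}
\end{equation}

The first claim in \eqref{eq:moments} follows from \eqref{eq:sums}. For the second, take expectations in \eqref{eq:tracking} and iterate from an index $j$. Since $\sum_k\gamma_k=\infty$, this gives $\limsup_k\E\|e_k\|^2\le C\sum_{i\ge j}\eta_i\E W_i$, which tends to zero as $j\to\infty$.

Now let $\mathcal Q$ be a countable dense subset of $\Zstar$. Almost surely, for every reference point $q\in\mathcal Q$, the sequence $W_k$ converges and $\sum_kS_k<\infty$. Fix such a sample path. For any one $q\in\mathcal Q$, boundedness of $W_k$ shows that $z_k$ is bounded and that
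\begin{equation}
\sum_k\bigl(\alpha_k\Rcal(z_k)+\gamma_k\|e_k\|^2\bigr)<\infty.
\label{eq:pathsum}
\end{equation}
By \eqref{eq:diverge}, there is a subsequence along which $\Rcal(z_k)+\|e_k\|^2\to0$ and $z_k$ tends to some point $z^\infty$. Then $\Rcal(z^\infty)=0$, so $z^\infty\in\Zstar$.

For each $q\in\mathcal Q$, evaluating the limit of $W_k$ along this subsequence gives $\Phi_q(z^\infty)$. By \eqref{eq:coercive}, the full sequence therefore satisfies
\[
\limsup_{k\to\infty}\bigl(\|z_k-q\|^2+\|e_k\|^2\bigr)\le\Phi_q(z^\infty)-2.
\]
Let $q\to z^\infty$ within $\mathcal Q$. The right side tends to $\Phi_{z^\infty}(z^\infty)-2=0$, so $z_k\to z^\infty$ and $e_k\to0$. As an almost sure limit, $z^\infty$ is measurable. By continuity, $y_k\to c(x^\infty)$, $\lambda_k\to\lambda(z^\infty)=u^\infty$, and $\Rcal(z_k)\to0$. In particular, $(x_k,u_k,y_k)$ is bounded.
\end{proof}

\subsection{Accumulated residual}

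Because $S_k$ contains the whole residual, the proof also gives a rate. Let $A_T\coloneqq\sum_{k<T}\alpha_k$.

\begin{corollary}[Finite horizon residual bound]
\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, $\sum_k\alpha_k\Rcal(z_k)<\infty$ almost surely, and there is a constant $C_*$ such that, for all $T\ge1$,
\[
\frac1{A_T}\sum_{k<T}\alpha_k\Bigl(\E\sqrt{\Rcal(z_k)}\Bigr)^2\le\frac{C_*}{A_T}.
\]
For the steps \eqref{eq:power}, the right side is $O(T^{-1/4+\vartheta})$.
\end{corollary}

\begin{proof}
The scaling in Section~\ref{sec:scaling} changes $\alpha_k$ and $\Rcal$ only within constant factors. The first claim is contained in \eqref{eq:pathsum}. By the Cauchy--Schwarz inequality,
\[
\alpha_k\Bigl(\E\sqrt{\Rcal(z_k)}\Bigr)^2
\le\E W_k\cdot\E\Bigl[\alpha_k\frac{\Rcal(z_k)}{W_k}\Bigr]
\le\E W_k\cdot\E S_k,
\]
which is summable by \eqref{eq:sums}. Under \eqref{eq:power}, $A_T$ grows like $T^{1/4-\vartheta}$.
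\end{proof}

The corollary controls $\E\sqrt{\Rcal}$ at the best index $k<T$, or at an index drawn independently with probabilities $\alpha_k/A_T$. We do not claim a rate for $\E\Rcal$ or for the last iterate.

\section{Conclusion}

Adding the augmented Lagrangian to the squared distance makes the energy strict, and a square root gives it a global quadratic upper bound. One drift inequality then yields stability, stationarity, and convergence to a single KKT point. This recovers the theorem of Liu et al.\ in full, under weaker step conditions and with a bound on the residual. The global bound on the constraint Jacobian is still used, both for the curvature estimate and for the tracking error.

\appendix
\section{Properties of the cone projection}

The facts used in Section~\ref{sec:convexity} are classical \citep{bauschke2017}; we include their proofs for completeness. A point $v\in\Ccal$ equals $P(w)$ exactly when $\langle w-v,v'-v\rangle\le0$ for all $v'\in\Ccal$. Since $\Ccal$ is a cone, this says that $\langle w-v,v\rangle=0$ and that $\langle w-v,v'\rangle\le0$ for all $v'\in\Ccal$. The dual cone of $\Ccal$ is $\K$, so \eqref{eq:moreau} follows.

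For $v=P(w)$ and $v'=P(w')$, relation \eqref{eq:moreau} gives $\langle v,w\rangle=\|v\|^2$ and $\langle v,w'\rangle\le\langle v,v'\rangle$, and likewise with the two points exchanged. Therefore
\[
\begin{aligned}
\langle v,w'-w\rangle\le\langle v,v'-v\rangle
&\le\tfrac12\|v'\|^2-\tfrac12\|v\|^2\\
&\le\langle v',v'-v\rangle\le\langle v',w'-w\rangle.
\end{aligned}
\]
The first and last inequalities give $\|v'-v\|^2\le\langle v'-v,w'-w\rangle$, so $P$ is nonexpansive. The two ends of the chain then differ by at most $\|w'-w\|^2$, which shows that $\frac12\|P(\cdot)\|^2$ has gradient $v$ at $w$.

\end{document}
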